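# Over-imputation when the imputation model is unknown and misspecified

Claude

*Autonomous unpublished manuscript*

## Summary

The analyst of multiply imputed data often knows neither the imputation model nor all of its covariates, and has no assurance that the model is right. We show that the sampling variance of the multiple imputation estimator can still be estimated consistently from the data files alone, provided that the observed values are also imputed. The result allows misspecification, uncongeniality, arbitrary missingness patterns and vector parameters. With $M$ independent over-imputations of $n$ units, consistent estimation is possible in general if and only if $M/n^{1/2}\to\infty$. If the imputer shares random numbers within pairs of over-imputations, any $M\to\infty$ suffices. Without over-imputation, no number of files suffices in general, even under a correct model.

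*Some key words:* Common random numbers; Congeniality; Jackknife; Minimax rate; Multiple imputation; Sandwich variance.

## 1. Introduction

Multiple imputation (Rubin, 1987) separates the imputer from the analyst, who receives only data files. Rubin's variance estimator respects this separation. It can be inconsistent, however, if the analysis is uncongenial to the imputation model or if that model is wrong (Meng, 1994; Robins & Wang, 2000; Kim et al., 2006).

The general remedies give up the separation. The estimator of Robins & Wang (2000) handles both failures, but needs the imputer's score and influence functions; see Yu et al. (2026) for recent work on robust variance estimation. The wild bootstrap of Guan & Yang (2019) also uses the imputer's scores. The bootstrap studied by Bartlett & Hughes (2020) refits the imputation model to every resample. Doubling Rubin's variance (Xie & Meng, 2017) needs only the files, but gives an upper bound and presumes a valid imputation model.

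Yang & Kim (2016) proposed that the imputer also release over-imputations, which are imputed values for the entries that were observed. For a scalar moment of one incomplete variable, they obtained an asymptotically unbiased variance estimator that does not refer to the imputation model. The model must still be correct, and the analyst cannot inspect it. Unequal error variances are enough to invalidate the estimator, as §5 shows.

In this paper we determine when the files alone reveal the variance under an arbitrary working model. The starting point is an exact identity. The files in which a unit's over-imputed value reproduces its observed value are generated from the posterior distribution that counts this unit twice. Over-imputed files therefore contain a jackknife of the imputer's fit. In §3 we extract it and prove a matching lower bound. In §4 we give a simpler combining rule for a correct model. Proofs are in the Supplementary Material.

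Several ingredients are known:

- Conditioning by matching simulated and observed data goes back to Rubin (1984).
- Efron (2015) and Giordano & Broderick (2023) obtain frequentist variances from posterior covariances with scores or loglikelihoods. Our estimator is a likelihood-free relative of theirs.
- Common random numbers are standard for estimating differences by simulation (Glasserman & Yao, 1992).
- Cross-products and symmetric mixtures are familiar from work on quadratic functionals (Bickel & Ritov, 1988; Ingster & Suslina, 2003).

## 2. Basic Setup

Let $(x_i,y_i,r_i)$, $i=1,\ldots,n$, be independent and identically distributed. The imputer always observes the covariate $x_i$. The analyst sees only a function $w_i$ of it, which may be constant. The vector $y_i$ has $\nu\ge0$ continuous components, and its other components are integer-valued. The set $r_i$ indexes the observed components, and $o_i=(x_i,r_i,y_{i,r_i})$.

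The imputer uses a working model $f(y\mid x;\theta)$, with finite-dimensional $\theta$ and marginals $f(y_r\mid x;\theta)$. The posterior is proportional to a prior times $\prod_i f(y_{i,r_i}\mid x_i;\theta)$. We assume neither that the model is correct nor that the data are missing at random. The analyst estimates $\eta=E\{g(w,y)\}\in\mathbb R^q$ by the method of moments.

*Step 1.* (Imputation) Draw $\theta^{(1)},\ldots,\theta^{(M)}$ independently from the posterior. Independently for each $i$ and $j$, complete $y_i$ to $y_i^{(j)}$ from the model given $o_i$ and $\theta^{(j)}$.

*Step 2.* (Over-imputation) Draw $\tilde y_i^{(j)}$ from $f(\cdot\mid x_i;\theta^{(j)})$. These draws use random numbers that are independent of Step 1, across units, and across the pairs of files $(1,2),(3,4),\ldots$. The over-imputations are called *independent* if the random numbers are also independent within pairs.

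*Step 3.* (Analysis) Compute $\hat\eta^{(j)}=n^{-1}\sum_i g(w_i,y_i^{(j)})$. Let $\hat\eta_{\rm MI}$ and $B_M$ be the mean and sample covariance matrix of these $M$ estimates.

Write $m(o;\theta)=E\{g(w,y)\mid o;\theta\}$. Let $\theta^*$ be the point at which the posterior concentrates. With derivatives taken at $\theta^*$, put
$$
S=\frac{\partial\log f(y_r\mid x;\theta)}{\partial\theta},\qquad
J=-E\frac{\partial^2\log f(y_r\mid x;\theta)}{\partial\theta\,\partial\theta^T},\qquad
\kappa=E\frac{\partial m(o;\theta)}{\partial\theta^T}.
$$

**Condition 1.** We have $E(S)=0$, and $J$ is positive definite. The posterior mean is $\theta^*+n^{-1}J^{-1}\sum_iS_i+o_p(n^{-1/2})$. The posterior covariance is $n^{-1}\{J^{-1}+O_p(n^{-1/2})\}$. Each posterior moment of $n^{1/2}|\theta-\theta^*|$ is $O_p(1)$.

**Condition 2.** The support of the model does not depend on $\theta$. Almost surely, the marginal density at $\theta^*$ is positive at the observed $y_r$, and both it and its score are continuous there. A function $F(o)\ge1$ with $E(F^4)<\infty$ bounds the following for all $\theta$ near $\theta^*$:

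- $\{E(|g|^4\mid o;\theta)\}^{1/4}$ and the first two $\theta$-derivatives of $m(o;\theta)$;
- the first two $\theta$-derivatives of $\log f(y_r'\mid x;\theta)$, for $y'_r$ in the support with $|y'_r-y_r|_\infty\le1/2$.

Condition 1 is a moment form of the Bernstein–von Mises theorem under misspecification; compare Bunke & Milhaud (1998) and Kleijn & van der Vaart (2012). Standard examples are normal linear regression with enough moments, and logistic regression with bounded covariates and a normal prior.

Under these conditions, if $M\to\infty$ no faster than a power of $n$, then
$$
n^{1/2}(\hat\eta_{\rm MI}-\eta^*)\to N(0,\Sigma),\qquad
\Sigma={\rm var}(\phi),\qquad \phi=m(o;\theta^*)-\eta^*+\kappa J^{-1}S, \tag{1}
$$
where $\eta^*=E\{m(o;\theta^*)\}$. This is the variance of Robins & Wang (2000). The limit $\eta^*$ equals $\eta$ whenever the imputed values have the right mean for $g$, which is much weaker than correctness of the model. The analyst must estimate $\Sigma$ without knowing $f$, the prior, the dimension of $\theta$, or $x$.

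## 3. Main Result

Fix $0\le b\le1/2$. Say that file $j$ *matches* unit $i$, and put $I_i^{(j)}=1$, if every observed component of $y_i$ is within $b$ of its over-imputed value. Otherwise put $I_i^{(j)}=0$. Let $p_i(\theta)$ be the probability of a match given $\theta^{(j)}=\theta$. An asterisk subscript denotes conditioning on $o_1,\ldots,o_n$, and $p_i=E_*\{p_i(\theta)\}$.

By Bayes' rule, conditioning on a match multiplies the posterior density of $\theta^{(j)}$ by $p_i(\theta)/p_i$. It does not alter the law of the imputations given $\theta^{(j)}$. Hence
$$
D_i=E_*(\hat\eta^{(j)}\mid I_i^{(j)}=1)-E_*(\hat\eta^{(j)})
=p_i^{-1}{\rm cov}_*\{\hat\eta^{(j)},p_i(\theta^{(j)})\}. \tag{2}
$$
Now $p_i(\theta)$ is the likelihood of a second copy of unit $i$, recorded to precision $b$. Thus $D_i$ is exactly the change in the expected estimate if the imputer were to refit with that extra copy.

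Let $M=4L$, and divide the files into two halves, $h=1,2$, each containing $L$ pairs. In half $h$, let $K_{ih}$ be the number of files that match unit $i$. Let $\bar g_{ih}$ and $\bar\eta_h$ be the averages of $g(w_i,y_i^{(j)})$ and $\hat\eta^{(j)}$ over that half. For a threshold $k\ge1$, define
$$
d_{ih}=\frac{\sum_{(j,j')}(I_i^{(j)}-I_i^{(j')})(\hat\eta^{(j)}-\hat\eta^{(j')})}{\max(K_{ih},k)},
\qquad a_{ih}=\bar g_{ih}-\bar\eta_h+n\,d_{ih},
$$
where the sum is over the pairs in half $h$. The proposed estimator is
$$
\hat\Sigma=\frac1{2n}\sum_{i=1}^n(a_{i1}a_{i2}^T+a_{i2}a_{i1}^T),
\qquad \hat V=n^{-1}\hat\Sigma+M^{-1}B_M. \tag{3}
$$
The individual $a_{ih}$ may have diverging variance. Multiplying independent halves removes the bias that squaring them would cause.

We call the over-imputations *paired* if, within each pair and for parameter draws near $\theta^*$,
$$
{\rm pr}(I_i^{(j)}\ne I_i^{(j')}\mid o_i,\theta^{(j)},\theta^{(j')})\le F(o_i)\,|\theta^{(j)}-\theta^{(j')}|\qquad(0\le b\le 1/2). \tag{4}
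$$
For scalar $y$, the imputer can use the same uniform variable in the inverse distribution function for both files. The left side of (4) is then at most twice the total variation distance between the two predictive laws. For vector $y$, a maximal coupling gives the same bound. In either case (4) holds, after enlarging $F$, if $\sup_\theta E(|\partial\log f/\partial\theta|\mid x;\theta)$ has a finite fourth moment, the supremum being taken near $\theta^*$. Pairing changes neither the distribution of any single file nor $\hat\eta_{\rm MI}$.

**Theorem 1.** *Assume Conditions 1 and 2, and let $M\to\infty$ no faster than a power of $n$. Let $b\to0$ and $k/(Mb^\nu)\to0$. Then $\hat\Sigma\to\Sigma$ in probability in each of these cases:*

*(a) the over-imputations are independent and $k/n^{1/2}\to\infty$;*

*(b) the over-imputations are paired and $k^2/M\to\infty$.*

*If $\Sigma$ is nonsingular, then also $(\hat\eta_{\rm MI}-\eta^*)^T\hat V^{-1}(\hat\eta_{\rm MI}-\eta^*)\to\chi^2_q$ in distribution.*

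*If $y$ is discrete and $f(y_r\mid x;\theta^*)$ is bounded away from zero, one may instead take $b=0$ and $k=1$. In that case*
$$
\hat\Sigma-\Sigma=
\begin{cases}
O_p(n^{1/2}/M+n^{-1/2}),&\text{independent over-imputations},\\
O_p(M^{-1/2}+n^{-1/2}),&\text{paired over-imputations}.
\end{cases} \tag{5}
$$

*Remark 1.* In case (a), suitable constants exist whenever $M/n^{1/2}\to\infty$: take $k=Mb^{\nu+1}$ and let $b\to0$ slowly. In case (b), $k=M^{3/4}$ and $b=1/\log M$ work however slowly $M$ grows. The term $M^{-1/2}$ in (5) is the order of Monte Carlo error already present in Rubin's estimator.

The delta method extends Theorem 1 to domain means, correlations and least squares coefficients. For an estimating function $U(w,y;\beta)$, the analyst can compute the outer factors of the sandwich variance as usual. The next result supplies the middle factor.

**Corollary 1.** *Suppose that $U$ has bounded third derivatives in $\beta$. Suppose also that, at $\beta^*$, $U$ and its first two $\beta$-derivatives satisfy Condition 2 in place of $g$. If $\hat\beta-\beta^*=O_p(n^{-1/2})$, then in cases (a) and (b), $\hat\Sigma$ computed with $g=U(\cdot;\hat\beta)$ is consistent for the matrix $\Sigma$ belonging to $U(\cdot;\beta^*)$.*

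We now show that no other use of independent over-imputations can do better. Let $y$ be binary, let $g(y)=y$, and suppose that no covariate is released. The imputer fits a logistic regression on one covariate with a standard normal prior, and the analyst may know this. In every distribution below, the data are missing at random, the response probability is at least $1/7$, and $\eta^*=E(y)$.

**Theorem 2.** *There is $c>0$ such that the following hold for all large $n$ and all $M$.*

*(a) For the regression without intercept, there are two fixed distributions, both satisfying the model, with this property. Every estimator $\tilde\Sigma$ based on the observed outcomes, response indicators and completed files has ${\rm pr}(|\tilde\Sigma-\Sigma|\ge1/8)\ge c$ under at least one of them.*

*(b) For the regression with intercept, there is a family $P_\epsilon$, $0\le\epsilon\le1/12$, with $\Sigma(P_\epsilon)=32/45+4\epsilon/25$ and this property. Suppose that $M$ independent over-imputations are also released, and that*
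$$
0<\epsilon\le c\min(1,\;n^{1/2}/M+n^{-1/2}).
$$
*Then every estimator has ${\rm pr}(|\tilde\Sigma-\Sigma|\ge2\epsilon/25)\ge c$ under $P_0$ or under $P_\epsilon$.*

*Remark 2.* If $M/n^{1/2}$ is bounded along a subsequence, then $\epsilon$ can be held fixed, and no estimator is consistent at both distributions. Together with Theorem 1(a), this identifies $M/n^{1/2}\to\infty$ as the exact threshold. The lower bound also matches the first rate in (5).

*Remark 3.* Two posterior draws change a matching probability by $O(n^{-1/2})$. With independent over-imputations, a positive fraction of the units have discordant matches in each pair, almost all by chance. With pairing, only $O(n^{1/2})$ units do, while the expected numerator of $d_{ih}$ is unchanged. This is why pairing removes the threshold.

## 4. Alternative Variance Estimation Under a Correct Model

The threshold in Theorem 2(b) is the price of allowing misspecification. If the model is trusted, independent over-imputations admit a simple combining rule.

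Let $\tilde\eta^{(j)}$ be the analyst's estimate from the $j$th fully over-imputed file. He & Zaslavsky (2012) used such replicate estimates for model checking. Let $C_M$ be the sample cross-covariance of $\hat\eta^{(j)}$ and $\tilde\eta^{(j)}$, and let $W_M$ be the average complete-sample variance estimate over the completed files. Define
$$
\hat V_C=W_M-(1-M^{-1})B_M+C_M+C_M^T. \tag{6}
$$
Rubin's rule is obtained by replacing $C_M$ with $B_M$.

**Theorem 3.** *(a) Treat the covariates as fixed. Let the complete sample follow any model, parametric or not, with a proper prior and ignorable missingness. Let the analyst use any square-integrable estimator, with expectation $\eta(\theta)$ and an unbiased variance estimator. Then, for all $n$ and all $M\ge2$,*
$$
E(\hat V_C)=E[\{\hat\eta_{\rm MI}-\eta(\theta)\}\{\hat\eta_{\rm MI}-\eta(\theta)\}^T],
$$
*where both expectations include the prior.*

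*(b) In the setting of §2, suppose that the model is correct, the data are missing at random, and $W_M$ uses the usual variance estimator of a mean. Assume Conditions 1 and 2, with the bounds involving $g$ also valid for $gg^T$ and for conditioning on $x$ alone. Assume that two $\theta$-derivatives may be passed under integrals. Then $n\hat V_C\to\Sigma$ in probability whenever $M\to\infty$ no faster than a power of $n$.*

Part (b) extends the approach of Yang & Kim (2016) to vector parameters and arbitrary missingness patterns.

## 5. Numerical Example

The following values are exact large-sample limits; no simulation was run.

Let $x$ be Bernoulli$(1/2)$, and let $y$ have conditional mean zero and variance $\sigma_x^2$. The outcome is always observed when $x=0$, and is observed with probability $\pi$ when $x=1$. The imputer fits a normal regression on $(1,x)$ with constant variance, and the analyst estimates $E(y)$.

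The point estimator is consistent, with $\Sigma=\sigma_0^2/2+\sigma_1^2/(2\pi)$. The fitted variance tends to $\sigma^2=(\sigma_0^2+\pi\sigma_1^2)/(1+\pi)$. Multiplied by $n$, both Rubin's estimator and that of Yang & Kim tend to $\sigma^2(1+\pi)/(2\pi)$.

**Table 1.** *Limiting relative bias and coverage of 95% intervals when $\pi=1/5$*

| $(\sigma_0^2,\sigma_1^2)$ | $\Sigma$ | Bias, Rubin and Yang–Kim | Coverage, Rubin and Yang–Kim | Bias, (3) | Coverage, (3) |
|---|---|---|---|---|---|
| (1, 4) | 10.5 | −57% | 0.80 | 0 | 0.95 |
| (4, 1) | 4.5 | 133% | 0.997 | 0 | 0.95 |

## 6. Discussion

An imputer who is willing to release scores, loglikelihood values or bootstrap replicates can already support robust variance estimation. The results here show that simulated records from a single posterior fit are enough, and that the way they are simulated determines how many are needed.

The method has limitations. It does not remove any bias $\eta^*-\eta$. The matrix $\hat\Sigma$ need not be positive definite in small samples. Matches become rare when many variables are over-imputed jointly, so the constants in Theorem 1 can be large, although the dimension of $x$ plays no part in the matching. Identity (2) also holds for nonparametric priors, but consistency is proved only for finite-dimensional models. Chained equations with no joint posterior are not covered.

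## Supplementary Material

Below, $c$ and $C$ denote positive constants whose values may change.

### S1. Proof of (1) and Theorem 1

Both $\hat\Sigma$ and $\Sigma$ are quadratic forms in $g$, so it suffices to take $q=1$.

By Condition 1 and Markov's inequality, the posterior probability of $|\theta-\theta^*|>n^{-1/4}$ is $O_p(n^{-a})$ for every $a$. Since $M$ grows at most polynomially, we may restrict the posterior to $|\theta-\theta^*|\le n^{-1/4}$. Condition 1 continues to hold. Put $F_i=F(o_i)$. As $\max_iF_i=o_p(n^{1/4})$, we may assume that $F_i|\theta-\theta^*|\le1$ for all $i$. Then
$$
e^{-1}\le p_i(\theta)/p_i(\theta^*)\le e. \tag{S1}
$$

Let $\|\cdot\|_s$ be the $L^s$ norm under $E_*$. Write $A_i\lesssim B_i$ if $A_i\le C_nB_i$, where $C_n=O_p(1)$ depends only on the observed data and not on $i$. Remainders $O(\cdot)$ are understood in the same sense. Let $t$ be a generic $\hat\eta^{(j)}$, with parameter draw $\theta$, and put $\Delta=\theta-\theta^*$.

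*Expansions.* The conditional mean of $t$ given $\theta$ is $\mu(\theta)=n^{-1}\sum_im(o_i;\theta)$. Condition 2 gives
$$
\mu(\theta)=\mu(\theta^*)+\kappa_n\Delta+O(|\Delta|^2),\qquad
\frac{p_i(\theta)}{p_i(\theta^*)}=1+S_{ib}^T\Delta+O(F_i^2|\Delta|^2). \tag{S2}
$$
Here $\kappa_n=\kappa+O_p(n^{-1/2})$, and $S_{ib}$ is the model average of the score over the matching region. Thus $|S_{ib}|\le F_i$, and $S_{ib}\to S_i$ almost surely as $b\to0$. For discrete $y$, $S_{ib}=S_i$.

Rosenthal's inequality for $t-\mu(\theta)$, together with Condition 1, yields
$$
\|t-E_*t\|_4\lesssim n^{-1/2},\qquad \|p_i(\theta)/p_i-1\|_4\lesssim F_in^{-1/2}. \tag{S3}
$$
Consequently $\hat\eta_{\rm MI}-E_*t=O_p\{(nM)^{-1/2}\}$. Also, by (S2),
$$
E_*t=\eta^*+n^{-1}\sum_i\phi_i+o_p(n^{-1/2}).
$$
This proves (1). Substituting (S2) and (S3) in (2) gives
$$
|nD_i|\lesssim F_i,\qquad |nD_i-\kappa J^{-1}S_{ib}|\lesssim F_i^2n^{-1/2}. \tag{S4}
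$$

*The denominator.* Fix a unit $i$ and a half $h$. For pair $l$, write $Z_l=(I-I')(t-t')$ for its contribution to the numerator of $d_{ih}$. Let $K_{-l}$ count the matches in the other pairs. A nonzero $Z_l$ requires exactly one match in pair $l$. Therefore
$$
d_{ih}=\sum_{l=1}^L\frac{Z_l}{\max(1+K_{-l},k)}. \tag{S5}
$$

The count $K_{-l}$ is a sum of $L-1$ independent variables in $[0,2]$, each with mean $2p_i$. It is at least a binomial $(L-1,p_i)$ variable. For a binomial $(N,p)$ variable $G$,
$$
E(1+G)^{-4}\le24\,E\{(G+1)\cdots(G+4)\}^{-1}\le24\{(N+1)p\}^{-4}.
$$
Hence, with $k_i=\max(k,Lp_i)$,
$$
\|1/\max(1+K_{-l},k)\|_4\le C/k_i. \tag{S6}
$$
The same bound holds when two pairs are omitted.

Put $\gamma_l=2Lp_i/\max(1+K_{-l},k)$. Then $\|\gamma_l\|_2\le C$. If $Lp_i\ge k$, then
$$
|\gamma_l-1|\le\frac{|2Lp_i-1-K_{-l}|}{\max(1+K_{-l},k)},
$$
and the numerator has $L^4$ norm at most $C(Lp_i)^{1/2}$. By Hölder's inequality, $\|\gamma_l-1\|_2\le C\tau_i$, where $\tau_i=(Lp_i)^{-1/2}$ if $Lp_i\ge k$, and $\tau_i=1$ otherwise. Note that $\tau_i\ge L^{-1/2}$.

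*The conditional mean.* Let $\mathcal F$ be generated by the observed data and all of Step 1. By (S5),
$$
E(d_{ih}\mid\mathcal F)=L^{-1}\sum_lu_l\,E(\gamma_l\mid\mathcal F),\qquad
u_l=\frac{\{p_i(\theta)-p_i(\theta')\}(t-t')}{2p_i}.
$$
Under $E_*$, the $u_l$ are independent with mean $D_i$, and $\|u_l\|_2\lesssim F_i/n$ by (S3). Moreover, $u_l$ is independent of $E(\gamma_l\mid\mathcal F)$, which involves only the other pairs. Minkowski's inequality gives
$$
\|nE(d_{ih}\mid\mathcal F)-nD_i\|_2\lesssim F_i\tau_i.
$$
Conditions 1 and 2 also give
$$
\|\bar g_{ih}-\bar\eta_h-m(o_i;\theta^*)+\eta^*\|_2\lesssim F_i(L^{-1/2}+n^{-1/2}).
$$
Put $v_{ih}=E(a_{ih}\mid\mathcal F)$. Combining these bounds with (S4),
$$
\|v_{ih}-\phi_i\|_2\lesssim F_i\tau_i+F_i^2n^{-1/2}+|S_{ib}-S_i|.
$$
Since $E(F^4)<\infty$, we have $n^{-1}\sum_i\phi_i^2=\Sigma+O_p(n^{-1/2})$. The Cauchy–Schwarz inequality now yields
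$$
n^{-1}\sum_iv_{i1}v_{i2}=\Sigma+O_p(R_n+n^{-1/2}),\qquad
R_n^2=n^{-1}\sum_i(F_i^2\tau_i^2+|S_{ib}-S_i|^2). \tag{S7}
$$

*The over-imputation noise.* If $Z_1Z_2\ne0$, then pairs 1 and 2 contain exactly two matches in total. Independence of the pairs therefore gives
$$
E_*d_{ih}^2=L\,E_*(Z_1^2)\,E_*\max(1+K_{-1},k)^{-2}
+L(L-1)(E_*Z_1)^2\,E_*\max(2+K_{-1,-2},k)^{-2}.
$$
As $E_*Z_1=2p_iD_i$, (S6) bounds this by $C\{LE_*(Z_1^2)/k_i^2+D_i^2\}$.

Always ${\rm pr}(I\ne I'\mid\mathcal F)\le Cp_i$, by (S1), so $E_*(Z_1^2)\lesssim p_i/n$. Under pairing, (4) and (S3) give
$$
E_*(Z_1^2)\le F_i\|\theta-\theta'\|_2\|t-t'\|_4^2\lesssim F_in^{-3/2}.
$$
It follows that $E_*a_{ih}^2\lesssim s_i$, where
$$
s_i=\begin{cases}F_i^2+n/k_i,&\text{independent},\\ F_i^2+F_in^{1/2}L/k_i^2,&\text{paired}.\end{cases} \tag{S8}
$$

Given $\mathcal F$, the products $a_{i1}a_{i2}$ are independent across $i$, with means $v_{i1}v_{i2}$. Given the observed data, the halves are independent, so $E_*(a_{i1}^2a_{i2}^2)\lesssim s_i^2$. Therefore
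$$
E_*\Big(\hat\Sigma-n^{-1}\sum_iv_{i1}v_{i2}\Big)^2\lesssim n^{-2}\sum_is_i^2.
$$
With $k_0=\min_ik_i\ge k$, this and (S7) give
$$
\hat\Sigma-\Sigma=O_p(R_n+n^{-1/2})+
\begin{cases}O_p(n^{1/2}/k_0),&\text{independent},\\ O_p(L/k_0^2),&\text{paired}.\end{cases} \tag{S9}
$$

*Conclusion.* In cases (a) and (b), the last term tends to zero and $k\to\infty$. By (S1),
$$
\tau_i^2\le k^{-1}+1\{Lp_i(\theta^*)<ek\}.
$$
Positivity and continuity of the density imply that $\liminf_{b\to0}p_i(\theta^*)/b^\nu>0$ almost surely. Since $k/(Mb^\nu)\to0$, the indicator tends to zero almost surely. Dominated convergence and Markov's inequality give $R_n=o_p(1)$, which proves consistency. The chi-squared limit follows from (1) and $nB_M=O_p(1)$.

In the discrete case with probabilities bounded below, $k_0\ge cM$ and $R_n=O_p(M^{-1/2})$. Then (S9) gives (5), because $2M^{-1/2}\le n^{1/2}/M+n^{-1/2}$. ∎

### S2. Proof of Corollary 1

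The quantities $a_{ih}$ are linear in $g$. For a fixed $g$ satisfying Condition 2, (S8) shows that their root mean square over $i$ is $o_p(n^{1/4})$. For any bounded $g$, their definition gives $|a_{ih}|\le(2+2n)\sup|g|$.

By Taylor's theorem, $U(\cdot;\hat\beta)-U(\cdot;\beta^*)$ is a finite combination of fixed functions satisfying Condition 2, with coefficients $O_p(n^{-1/2})$, plus a remainder that is uniformly $O_p(n^{-3/2})$. Replacing $\beta^*$ by $\hat\beta$ thus changes the $a_{ih}$ by $o_p(n^{-1/4})$ in root mean square. By the Cauchy–Schwarz inequality, it changes $\hat\Sigma$ by $o_p(1)$. ∎

### S3. Proof of Theorem 2

Let $\delta$ be the response indicator. Call $\int\min(dP,dP')$ the overlap of two laws. By Le Cam's two-point argument, under one of the laws every estimator errs by at least half the difference of the targets, with probability at least half the overlap. It therefore suffices to bound the overlap away from zero. Giving the analyst extra information can only reduce the overlap.

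*Part (a).* Let $\delta$ be Bernoulli$(1/2)$. Nonrespondents have $x=1$. Respondents have $x=\pm1$ with mean $\lambda$, where $\lambda=1/2$ or $-1/2$. Let $y$ be Bernoulli$(1/2)$, independent of $(x,\delta)$. The model holds with $\theta^*=0$, and $\kappa=J=1/8$. Hence
$$
\phi=\delta(y-1/2)(1+x),\qquad \Sigma=(1+\lambda)/4.
$$

Let $T$ count the respondents with $x=2y-1$. The completed files can be simulated from $T$ and $(\delta_i,\delta_iy_i)_{i\le n}$, and the law of the latter does not depend on $\lambda$.

With probability bounded away from zero, the numbers of observed zeros and ones are both within $n^{1/2}$ of $n/4$. Given such outcomes, $T$ is a sum of two independent binomials with success probabilities $1/4$ and $3/4$. Its mean is $n/4+O(n^{1/2})$ for either $\lambda$. By the local limit theorem for binomials, both laws put mass at least $cn^{-1/2}$ on every integer within $n^{1/2}$ of $n/4$. The overlap is therefore bounded below.

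*Part (b): the family.* Let $\delta$ and $y$ be independent Bernoulli variables with means $1/2$ and $1/3$. Nonrespondents have $x=2$. For respondents, $x\in\{0,\pm1,\pm2\}$ is symmetric given $y$, with
$$
{\rm pr}(|x|=2\mid y,\delta=1)=1/3,\qquad {\rm pr}(|x|=1\mid y,\delta=1)=1/3+\epsilon(3y-1).
$$
The response probability is $1/7$ at $x=2$ and one elsewhere. Direct calculation gives $\theta^*=(-\log2,0)^T$, $\eta^*=1/3$, $J={\rm diag}(1,5/3)/9$ and $\kappa=(1,2)/9$. Hence
$$
\phi=\delta(y-1/3)(2+6x/5),\qquad \Sigma=32/45+4\epsilon/25.
$$

Let $\mathcal G$ record every $(\delta_i,\delta_iy_i)$, and the identities and covariates of the units with $|x_i|=2$. Its law does not depend on $\epsilon$. Call the other units hidden. Given $\mathcal G$, their covariates are independent, with
$$
{\rm pr}(x=1)={\rm pr}(x=-1)=1/4+3\epsilon(3y-1)/4.
$$
Each of the values $0,\pm1$ has probability at least $1/6$.

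Call $\mathcal G$ typical if the numbers of hidden units with $y=1$ and $y=0$ are within $n^{1/2}$ of $n/9$ and $2n/9$. Fix a typical $\mathcal G$. The posterior depends on the hidden units only through
$$
T=\Big(\#\{x_i=1\},\ \#\{x_i=-1\},\ \sum x_iy_i\Big),
$$
where the counts and the sum run over those units. Let $\mathcal T$ be the set of integer points within $n^{1/2}$ of $(n/12,n/12,0)$. For every $\epsilon$, $E(T\mid\mathcal G)$ is within $Cn^{1/2}$ of each point of $\mathcal T$.

Give the analyst $\mathcal G$, $T$, the draws $\vartheta=(\theta^{(1)},\ldots,\theta^{(M)})$, and the array $\tilde Y$ of over-imputations of the hidden units. The rest of the release can be simulated from these.

Let $H^\vartheta_\epsilon$ be the law obtained by drawing the hidden covariates given $\mathcal G$ and then over-imputing with $\vartheta$ held fixed. The density of $(T,\vartheta,\tilde Y)$ given $\mathcal G$ is
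$$
\Pi(\vartheta\mid T)\,H_\epsilon^\vartheta(\tilde Y)\,H_\epsilon^\vartheta(T\mid\tilde Y), \tag{S10}
$$
where the product posterior density $\Pi$ does not depend on $\epsilon$. Put $\rho=\sum_j(\theta_2^{(j)})^2$, where $\theta_2$ is the slope. We treat the last two factors when $\rho\le\rho_0$, for a small constant $\rho_0$.

*The second factor.* Let $Q_x$ be the law of one unit's $M$ over-imputations. Let $z_j$ be its $j$th over-imputation, standardized under $Q_0$. Then
$$
dQ_{\pm1}/dQ_0=\prod_j(1+u_{\pm,j}z_j),\qquad
|u_{\pm,j}|\le C|\theta_2^{(j)}|,\quad |u_{+,j}+u_{-,j}|\le C(\theta_2^{(j)})^2.
$$
The bounds are uniform in the intercept, because the first two derivatives of the logistic function $p$ are bounded by $p(1-p)$. In particular, $\chi^2(Q_{\pm1},Q_0)\le e^{C\rho}-1$. For small $\rho_0$, each $Q_{\pm1}$ is thus within $1/4$ of $Q_0$ in total variation.

Products of distinct $z_j$ are orthonormal under $Q_0$. Separating the linear terms from the others gives
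$$
\chi^2\{(Q_1+Q_{-1})/2,\ Q_0\}\le C\sum_j(\theta^{(j)}_2)^4+(e^{C\rho}-1-C\rho)\le C\rho^2.
$$
The laws of a hidden unit's over-imputations under $H^\vartheta_\epsilon$ and $H^\vartheta_0$ differ by
$$
\tfrac32\epsilon(3y-1)\{(Q_1+Q_{-1})/2-Q_0\},
$$
and the law under $H^\vartheta_0$ is at least $Q_0/2$. Their chi-squared divergence is therefore at most $C\epsilon^2\rho^2$. The units are independent under these laws. Hence, if $n\epsilon^2\rho^2\le\rho_0$ and $\rho_0$ is small, the two laws of $\tilde Y$ have overlap at least $3/4$.

*The third factor.* We claim that, for every $t\in\mathcal T$ and every $\epsilon$,
$$
H^\vartheta_\epsilon(T=t\mid\tilde Y)\ge cn^{-3/2}\quad\text{with $H^\vartheta_\epsilon$-probability at least }7/8. \tag{S11}
$$

The joint mass function of one unit's $(x,\tilde y)$ is at least $\min_{x'}Q_{x'}(\tilde y)/6$. Also $\sum_{\tilde y}\min_{x'}Q_{x'}(\tilde y)\ge1/2$. We can therefore mark the units independently with probability $1/4$, in such a way that the covariate of a marked unit is uniform on $\{0,\pm1\}$ and independent of its over-imputations.

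Let $\mathcal H$ record $\tilde Y$, the marks and the unmarked covariates. By Chebyshev's inequality, the following event has probability at least $15/16$ for large $C$ and $n$: each outcome group has at least $n/40$ marked units, and $|E(T\mid\mathcal H)-t|\le Cn^{1/2}$.

On this event, consider the four counts of marked units with $(x,y)=(1,1),(-1,1),(1,0),(-1,0)$. Given $\mathcal H$, they come from two independent trinomials. By Stirling's formula, each integer vector within $O(n^{1/2})$ of their mean has probability at least $cn^{-2}$. The map from these counts to their contribution to $T$ takes $\mathbb Z^4$ onto $\mathbb Z^3$, with kernel generated by $(1,1,-1,-1)$. At least $n^{1/2}$ such vectors therefore give $T=t$, so
$$
H^\vartheta_\epsilon(T=t\mid\mathcal H)\ge cn^{-3/2}.
$$
By Markov's inequality, the event has conditional probability at least $1/2$ given $\tilde Y$, except on a set of probability at most $1/8$. This proves (S11).

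*The overlap.* Suppose that $t\in\mathcal T$, $\rho\le\rho_0$ and $n\epsilon^2\rho^2\le\rho_0$. Take the minimum, over the two hypotheses, of the product of the last two factors in (S10), and sum over $\tilde Y$. The result is at least
$$
cn^{-3/2}(3/4-1/8-1/8).
$$

On the other hand, $P_0(T=t\mid\mathcal G)\le Cn^{-3/2}$. Indeed, the units with $y=1$ determine the third coordinate, whose point probabilities are $O(n^{-1/2})$. Given those units, the first two coordinates are a shifted trinomial, with point probabilities $O(n^{-1})$.

Integrating (S10), the overlap is at least
$$
c\,P_0(\mathcal G\text{ is typical},\ T\in\mathcal T,\ \rho\le\rho_0,\ n\epsilon^2\rho^2\le\rho_0). \tag{S12}
$$
By the central limit theorem, the first two events have a positive joint limiting probability. By Condition 1 and Markov's inequality, $\rho=O_p(M/n)$ uniformly in $M$. So there is $C_1$ such that these two events and $\rho\le C_1M/n$ hold together with probability bounded below. Thus (S12) is bounded below if $M\le\rho_0n/C_1$ and $\epsilon\le\rho_0^{1/2}n^{1/2}/(C_1M)$. In this range of $M$, $n^{-1/2}\le Cn^{1/2}/M$, so the assertion follows.

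If $M>\rho_0n/C_1$, the theorem concerns only $\epsilon=O(n^{-1/2})$. The entire samples under $P_\epsilon$ and $P_0$ then have chi-squared divergence at most $(1+C\epsilon^2)^n-1=O(1)$. Their overlap is again bounded below. ∎

### S4. Proof of Theorem 3

*Part (a).* Let $t$ be the estimator computed from the actual complete sample, and write $\eta=\eta(\theta)$. Given the observed data, $(\theta,t)$ and the pairs $(\theta^{(j)},\hat\eta^{(j)})$ are independent and identically distributed. Put
$$
B={\rm var}_*(t),\qquad C={\rm cov}_*(t,\eta),\qquad H={\rm var}_*(\eta)+E_*(t-\eta)E_*(t-\eta)^T.
$$
Then
$$
E_*\{(t-\eta)(t-\eta)^T\}=H+B-C-C^T,\qquad
E_*\{(\hat\eta_{\rm MI}-\eta)(\hat\eta_{\rm MI}-\eta)^T\}=H+B/M.
$$
Each completed file has the marginal law of the complete sample, so $E(W_M)=E(H+B-C-C^T)$. Also $E_*(B_M)=B$. Finally $E_*(C_M)=C$, because $\tilde\eta^{(j)}$ has mean $\eta(\theta^{(j)})$ given Step 1. Substitution in (6) proves the identity.

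*Part (b).* Restrict the posterior as in S1. The bound (S3) holds for both $\hat\eta^{(j)}$ and $\tilde\eta^{(j)}$. Hence $nB_M$ and $nC_M$ are within $O_p(M^{-1/2})$ of their conditional expectations.

Write $m=m(o;\theta^*)$. Under missingness at random, $E(g\mid x;\theta)=E\{m(o;\theta)\mid x;\theta\}$. Differentiating shows that the average derivative of the left side is $\kappa+E(mS^T)$. The expansion (S2), applied to $g$, to $gg^T$ and to the over-imputed files, gives the probability limits
$$
nW_M\to{\rm var}(g),\qquad nB_M\to E\,{\rm var}(g\mid o)+\kappa J^{-1}\kappa^T,\qquad
nC_M\to\kappa J^{-1}\{\kappa^T+E(Sm^T)\}.
$$
Thus $n\hat V_C$ tends to
$$
{\rm var}(m)+\kappa J^{-1}\kappa^T+\kappa J^{-1}E(Sm^T)+E(mS^T)J^{-1}\kappa^T.
$$
This equals $\Sigma$, because ${\rm var}(S)=J$ under a correct model. ∎
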